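# When can a spherical distribution be sampled directly? A classification for algebraic generators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when a distribution can be sampled exactly in a bounded number of steps. We consider one-parameter families whose kernel is a product of an exponential and fixed powers of semialgebraic functions. The generators are algebraic: a set-up evaluates arbitrary analytic functions of the parameter, and is followed by algebraic operations, draws from standard distributions with fixed shapes, and acceptance tests. We show that every such generator has unbounded running time for almost every parameter, unless the logarithmic derivative of the normalizing constant is algebraic in the set-up values and their derivatives. For continuous kernels on the sphere, bounded time with a set-up expressible by quadratures is therefore possible exactly when the normalizing constant is so expressible. For kernels $e^{\kappa T(x)}$ with $T$ a nonconstant polynomial on $\mathbb S^{d-1}$, an elementary set-up suffices exactly when $T$ has a piecewise polynomial density under the uniform law. Within this model and with an elementary set-up, the von Mises-Fisher distribution has a bounded-time generator if and only if $d$ is odd, and the Watson distribution never has one. The kernel $\|x-\rho\mu\|^{-\xi}$ has one if and only if $d$ is odd or $\xi$ is an even integer.

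**Keywords and phrases:** Exact simulation, direct sampling, lower bounds, normalizing constant, differential Galois theory, directional statistics.

## 1. Introduction

Generators for distributions on the sphere are of two kinds. A few are direct, in the sense that they finish after a fixed number of steps. The spherical Cauchy distribution, for instance, is a Möbius image of the uniform distribution (Kato and McCullagh, 2020). Most generators contain a rejection loop, among them the standard ones for the von Mises-Fisher (vMF) distribution (Best and Fisher, 1979; Ulrich, 1984; Wood, 1994) and the Bingham distribution (Kent, Ganeiber and Mardia, 2018). Such loops can be very efficient on average, but their running time has no upper bound.

Sablica, Hornik and Leydold (2023) develop rejection samplers for the Poisson kernel-based distribution (PKBD). They point out that its density needs no special functions, and contrast it with the spherical Cauchy distribution, which can be simulated directly. Both belong to the family

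$$f(x)\propto\|x-\rho\mu\|^{-\xi},\qquad x\in\mathbb S^{d-1},\tag{1}$$

with $\xi=d$ and $\xi=2(d-1)$, respectively. Sablica and Hornik (2026) then found a direct chord construction for $\xi=d$ and $\xi=d-2$, and showed that this construction works for no other exponent. In all three cases the normalizing constant is a rational function of $\rho$. This raises the question of whether a simple normalizing constant is necessary for direct simulation, or whether direct generators for the other families have merely been overlooked.

We prove that it is necessary, for a class of algorithms that contains the Möbius and chord samplers and the vMF and Bingham samplers cited above. Whatever such an algorithm computes in bounded time has an expectation that solves a linear differential equation in the parameter. The normalizing constant solves such an equation too, and a direct generator would force its reciprocal to do so. Very few functions have both properties. We deduce a general criterion, a geometric criterion for polynomial exponential families, and a complete classification of the family (1).

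Earlier work on bounded-time generation is mainly constructive. Devroye (1996) collects one-line generators, and Devroye (2026) uses the acceptance-complement method of Kronmal and Peterson (1981) to sample any normalized log-concave density with known mode in bounded time. Our positive results are variants of that idea. The main contribution is the converse, for which we know of no published precedent. Related restrictions are known for coin-tossing machines (Mossel and Peres, 2005) and for estimators with black-box input (Jacob and Thiery, 2015). Here, in contrast, the algorithm knows the target completely. Our tools are the theory of holonomic integrals (Bernstein, 1972; Lipshitz, 1988; Oaku, 2013), used for directional normalizing constants by Nakayama et al. (2011), and a theorem of Harris and Sibuya (1985).

The lower bounds concern the model of Section 2. They do not cover arbitrary compositions of exponentials, logarithms and the floor function applied to random quantities. The proofs are collected in Appendix A.

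## 2. Kernels and algebraic generators

Let $\Theta$ be an open interval. The sample space $\mathcal X$ is either $\mathbb S^{d-1}$, $d\ge2$, with the uniform distribution $\upsilon_d$, or a nonempty open semialgebraic subset of a Euclidean space with Lebesgue measure. A set is semialgebraic if it is described by finitely many polynomial equations and inequalities, and a function is semialgebraic if its graph is. We consider densities $f_\theta=h_\theta/c(\theta)$ with kernel

$$h_\theta(x)=e^{A_0(\theta,x)}\prod_{j=1}^rA_j(\theta,x)^{a_j},\qquad\theta\in\Theta,\ x\in\mathcal X.\tag{2}$$

Here the $A_j$ are semialgebraic, $A_1,\dots,A_r$ are positive, and the $a_j$ are real constants. We assume throughout that $c(\theta)=\int h_\theta$ is finite and real analytic on $\Theta$. Other parameters, such as $d$, $\mu$ and $\xi$ in (1), are held fixed.

A function is *admissible* if it is a finite sum of finite products of functions $\phi\circ A$. Here $\phi$ is real analytic on an open interval and solves a nonzero linear differential equation with polynomial coefficients, and $A$ is semialgebraic with values in that interval. Thus $\phi$ may be the identity, a power, $\exp$, $\log$, $\cos$, the error function or a Bessel function. Indicators of semialgebraic sets are admissible, and so are $h_\theta(x)$ and $1/h_\theta(x)$.

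A *set-up* is a finite or infinite list $s_1=\theta,s_2,\dots$ of real analytic functions on $\Theta$. An *algebraic algorithm* is a possibly infinite binary tree. With $z$ denoting the real numbers stored so far, each node does one of the following.

1. It stores a set-up value $s_j(\theta)$ or a semialgebraic function of $z$.
2. It branches, going left with probability $G(z)$, where $G$ is admissible.
3. It draws and stores a vector $y$ with Lebesgue density $G(z,y)$, where $G$ is admissible.
4. It stops and returns an admissible function $Y$ of $z$, or a vector of such functions.

We require that, almost surely, the algorithm stops and each $G$ it meets is a probability or a probability density, respectively. It is an *algebraic generator* if it returns a vector of stored numbers with density $f_\theta$, for every $\theta\in\Theta$. It is an *unbiased estimator* of $\tau$ if $E_\theta Y=\tau(\theta)$ and $E_\theta|Y|$ is locally bounded. Let $N$ be the number of nodes visited. The algorithm is *direct at $\theta$* if $P_\theta(N\le n)=1$ for some $n$, which may depend on $\theta$.

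Instruction 1 includes arithmetic with arbitrary real constants and the solution of polynomial equations. Instruction 2 includes comparisons and the usual acceptance tests $\log U\le A_0+\sum a_j\log A_j$, with $U$ a fresh uniform variate and a nonpositive right-hand side. Instruction 3 includes uniform, normal and exponential variates, and gamma and beta variates with fixed shapes. It also includes a draw from any kernel (2) whose normalizing constant is in the set-up, such as the inversion sampler for the vMF distribution with $d=3$. A set-up with case distinctions is handled by applying the results to subintervals of $\Theta$.

This generosity strengthens the lower bounds. The generators we construct are *basic*: they draw only uniform, normal and exponential variates, and the only transcendental functions in their tests are exponentials and powers.

Finally, we recall two classical notions of closed form. Start with $\mathbb C(\theta)$ and form a finite tower of fields of meromorphic functions on an interval. At each step adjoin an algebraic element, or the exponential or logarithm of an element. Such a tower is *elementary*. If antiderivatives may also be adjoined, it is *Liouvillian*, and its elements are said to be expressible by quadratures. A function is elementary or Liouvillian if its restriction to some subinterval lies in such a tower. A set-up is called so if each finite part of it lies in one such tower. The error function is Liouvillian but not elementary.

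## 3. Simulating without the normalizing constant

Let $\mathcal K$ be the field generated over $\mathbb C$ by the set-up functions and all their derivatives. The first result describes what can be achieved in a bounded number of steps.

**Proposition 1.** *Suppose an algebraic algorithm returns a number $Y$ with $E_\theta|Y|$ locally bounded, and let $n\ge1$. Then there are a nonzero linear differential operator $L$ with coefficients in $\mathcal K$ and a closed discrete set $Z\subset\Theta$ such that, on each component of $\Theta\setminus Z$, the function*

$$\theta\mapsto E_\theta\big[Y\mathbf 1\{N\le n\}\big]$$

*agrees almost everywhere with an analytic solution of $Ly=0$.*

This leads to the main lower bound.

**Theorem 1.** *Let $h_\theta$ be of the form (2), and suppose that $c'/c$ is not algebraic over $\mathcal K$. Then every algebraic generator for $f_\theta$ with this set-up satisfies*

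$$P_\theta(N>n)>0\quad\text{for all }n$$

*for almost every $\theta\in\Theta$. The same holds for every algebraic algorithm with this set-up that is an unbiased estimator of $1/c$, of $\log c$, or of $c'/c$.*

In a natural exponential family, $c'/c$ is the mean of the sufficient statistic. So a bounded-time algorithm cannot even produce the correct mean, unless that mean is already an algebraic function of the set-up values and their derivatives. The statement about $1/c$ shows that, in this model, the unbounded random truncations used for intractable likelihoods (Lyne et al., 2015) cannot be avoided.

## 4. Simulating with the normalizing constant

When $c$ is known, a rejection loop can be cut off without error. Suppose $f$, $q$ and $q_0$ are probability densities with

$$\delta q_0\le f\le\mathcal Rq,\qquad0<\delta<1.\tag{3}$$

Algorithm 1 applies rejection to $f-\delta q_0$ and assigns the remaining probability to $q_0$.

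**Algorithm 1** Rejection with a bounded number of trials

1. $p\leftarrow(1-\delta)/\mathcal R$, and let $n$ be an integer with $(1-p)^n\le\delta$
2. Sample $U\sim U(0,1)$
3. **if** $U>(1-\delta)/(1-(1-p)^n)$ **then** go to line 5
4. **for** $i=1,\dots,n$: sample $X\sim q$ and $U_i\sim U(0,1)$, and **return** $X$ if $U_i\mathcal Rq(X)\le f(X)-\delta q_0(X)$
5. **return** $X\sim q_0$

**Proposition 2.** *Under (3), the output of Algorithm 1 has density $f$.*

Together with Theorem 1, this gives a dichotomy.

**Theorem 2.** *Let $h_\theta(x)$ be of the form (2) and continuous on $\Theta\times\mathbb S^{d-1}$. The following are equivalent.*

*(1) The normalizing constant $c$ is Liouvillian.*

*(2) There is a basic generator with Liouvillian set-up whose running time is bounded on each compact subinterval of $\Theta$.*

*(3) Some algebraic generator with Liouvillian set-up is direct on a set of positive measure.*

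*(4) Some algebraic algorithm with Liouvillian set-up is an unbiased estimator of one of $1/c$, $\log c$ and $c'/c$, and is direct on a set of positive measure.*

*In (2) the set-up can be taken to consist of $\theta$ and $c(\theta)$.*

## 5. Simulating from polynomial exponential families

Let $T$ be a polynomial that is not constant on $\mathbb S^{d-1}$, and consider

$$h_\kappa(x)=e^{\kappa T(x)},\qquad\kappa\in\Theta\subset(0,\infty).\tag{4}$$

This covers the vMF, Watson, Bingham and Kent distributions, with the overall concentration as parameter. For these families we can decide the case of an elementary set-up, by a condition that is easy to inspect. Let $w$ be the density of $T(X)$ for $X\sim\upsilon_d$.

**Theorem 3.** *For the family (4), the following are equivalent.*

*(1) The density $w$ is piecewise polynomial, with finitely many pieces.*

*(2) The normalizing constant $c$ is elementary.*

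*(3) There is a basic generator with elementary set-up whose running time is bounded on each compact subinterval of $\Theta$.*

*(4) Some algebraic generator with elementary set-up is direct on a set of positive measure.*

*The equivalence persists if the generator in (4) may return admissible functions of the stored numbers, such as the cosine and sine of a random angle.*

**Corollary 1.** *The conditions of Theorem 3*

*(a) hold for the vMF distribution, $T=\mu^\top x$, if and only if $d$ is odd;*

*(b) fail for the Watson distribution, $T=\pm(\mu^\top x)^2$, for every $d$;*

*(c) fail for every $T$ when $d=2$;*

*(d) fail for the Bingham distribution, $T=x^\top Bx$ with $B$ symmetric, if the eigenvalues of $B$ are distinct, and hold if all of them have even multiplicity.*

In particular, no algebraic generator with elementary set-up can replace the loop of Best and Fisher (1979) by a bounded number of steps.

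In odd dimensions the bound on the running time can be made uniform in $\kappa$. The next result is an instance of the bounded-time sampling of log-concave densities studied by Devroye (2026). We include it to show that this can be done within the present model.

**Proposition 3.** *For odd $d$, the vMF distribution has a basic generator with elementary set-up that uses at most ten univariate proposals. Including the set-up, it needs $O(d)$ arithmetic operations, elementary function evaluations and standard variates in the worst case, uniformly in $\kappa>0$ and $\mu$.*

## 6. Simulating from power kernels and related families

We now return to the family (1), with parameter $\rho\in\Theta\subset(0,1)$.

**Theorem 4.** *Fix $d\ge2$ and $\xi>0$.*

*(1) If $d$ is odd or $\xi$ is an even integer, the family (1) has a basic generator with elementary set-up whose running time is bounded on each compact subinterval of $\Theta$.*

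*(2) Otherwise, every algebraic generator with Liouvillian set-up has unbounded running time for almost every $\rho$.*

The exponents $d$, $d-2$ and $2(d-1)$, when positive, fall under (1) in every dimension. In even dimensions the neighbouring exponents $d\pm1$ fall under (2). Thus for even $d$ the failure of the chord construction at these exponents is shared by every direct algebraic construction with Liouvillian set-up.

Theorem 1 also applies to familiar distributions on the line.

**Proposition 4.** *Every algebraic generator with Liouvillian set-up has unbounded running time, for almost every parameter, in each of the following cases:*

*(a) the vMF and Watson distributions with $d$ even;*

*(b) the generalized inverse Gaussian kernel $x^{\alpha-1}e^{-\theta(x+1/x)/2}$, $x,\theta>0$, with fixed $\alpha\notin\mathbb Z+\frac12$.*

*For elementary set-ups the same holds for the normal tail kernel $e^{-\theta x-x^2/2}$, $x>0$. For odd $d$, the Watson normalizing constant is Liouvillian.*

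Table 1 summarizes the results for the three rotationally symmetric families.

**Table 1.** *Cases in which a direct algebraic generator exists.*

| Family | Elementary set-up | Liouvillian set-up |
|---|---|---|
| vMF | $d$ odd | $d$ odd |
| Watson | none | $d$ odd |
| Family (1) | $d$ odd or $\xi\in2\mathbb Z$ | $d$ odd or $\xi\in2\mathbb Z$ |

## 7. Conclusions

For algebraic generators and continuous kernels (2) on the sphere, two attractive properties of a family coincide. It can be sampled directly after a Liouvillian set-up exactly when its normalizing constant is Liouvillian (Theorem 2). For polynomial exponential families the same holds with "elementary" in place of "Liouvillian", and both properties mean that the sufficient statistic has a piecewise polynomial density (Theorem 3). This determines the directly simulable members of the vMF and Watson families and of the family containing the PKBD.

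The model has limits. It does not allow gamma or beta shapes that vary with the parameter. Nor does it allow a transcendental function or the integer part of a random intermediate result to be stored for further arithmetic. We make no claim about such programs, and in particular do not settle the existence of one-liners in the full sense of Devroye (1996). With both the floor function and exponentiation, a single formula can express any Kalmár elementary function (Mazzanti, 2002), so counting operations then says little about the work done. Whether Table 1 remains valid when exponentials and logarithms are unrestricted, but the floor function is excluded, is left open.

## Appendix A: Proofs

We first state the facts used from differential Galois theory (van der Put and Singer, 2003, Chapter 1). Let $k\supset\mathbb C$ be a field of meromorphic functions on an interval, closed under differentiation $\partial$. A function is *holonomic over $k$* if it solves a nonzero homogeneous linear differential equation over $k$. On a subinterval without singular points, the solutions of such an equation and their derivatives generate its Picard-Vessiot field $\mathcal L$. The Galois group $G$ of $\mathcal L/k$ is a linear algebraic group acting faithfully on the solutions, and the Galois correspondence holds. Write $G^\circ$ for the identity component.

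**(G1)** The elements of $\mathcal L$ that are holonomic over $k$ form a ring closed under $\partial$. This ring has no nonzero proper ideal closed under $\partial$.

**(G2)** The fixed field of $G^\circ$ is the algebraic closure of $k$ in $\mathcal L$. The Lie algebra of $G$ consists of the $k$-derivations of $\mathcal L$ that commute with $\partial$. Its dimension is the transcendence degree of $\mathcal L/k$.

**(G3)** If $G$ is a torus, $\mathcal L$ is generated by elements $y$ with $y'/y\in k$. If $G\cong\mathbb C^r$, the ring in (G1) is generated over $k$ by elements $z$ with $z'\in k$.

**(G4)** For $k=\mathbb C(\theta)$, a connected closed subgroup $S\subset G$ with $[S,S]=S$ fixes every Liouvillian solution. Indeed, each step of a Liouvillian tower replaces the Galois group by a subgroup of finite index or by a normal subgroup with commutative quotient, and $S$ is contained in both.

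**(HS)** If $y$ and $1/y$ are holonomic over $k$, then $y'/y$ is algebraic over $k$ (Harris and Sibuya, 1985; see also Singer, 1986).

The following lemma combines the dimension count of Lipshitz (1988) with the auxiliary exponent of Bernstein (1972). We give a proof because the integrand may be discontinuous or unbounded, and its coefficients are transcendental in $\theta$.

**Lemma 1.** *Let $H$ be admissible, let $s$ be a finite vector of set-up functions, and put $F(\theta,u)=H(s(\theta),u)$ for $u\in\mathbb R^m$. If $\int|F(\theta,u)|\,du$ is locally bounded, then $V(\theta)=\int F(\theta,u)\,du$ satisfies the conclusion of Proposition 1.*

*Proof.* Substituting $u_i=v_i/(1-v_i^2)$, $|v_i|<1$, and including the Jacobian, we may assume that $F$ vanishes for $u\notin(-1,1)^m$. Let $\mathcal K_0$ be the field generated over $\mathbb R$ by $s$ and its derivatives. Only finitely many elements of $\mathcal K_0$ will occur, and we put their poles into $Z$. Write $\partial_0=\partial/\partial\theta$ and $\partial_i=\partial/\partial u_i$.

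*Step 1: a linear system for $F$.* Consider functions that are analytic off the zero set of some nonzero $p\in\mathcal K_0[u]$, and identify two of them if they agree off such a set. Call such a function D-finite if its partial derivatives of all orders span a finite-dimensional space over $\mathcal K_0(u)$. Sums and products of D-finite functions are D-finite. We show that each factor $\phi(a)$ of $F$ is D-finite, where $a=A(s(\theta),u)$.

The graph of $a$ is described by sign conditions on finitely many polynomials in $\mathcal K_0[u,y]$. Factor the nonzero ones into elements of $\mathcal K_0(u)$ and powers of distinct monic irreducible polynomials $R_l\in\mathcal K_0(u)[y]$. Choose $p$ so that on $\{p\ne0\}$ all coefficients are finite, and the factors from $\mathcal K_0(u)$ and the discriminant of $\prod R_l$ are nonzero. Locally on this set, the real roots of $\prod R_l$ are simple and analytic. All the signs are constant on each root graph and on each band that these graphs delimit. The graph of $a$ is a union of such pieces and meets each vertical line once, so locally it is one root graph.

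Hence $a$ is analytic on $\{p\neq0\}$, and the indicators $e_l$ of $\{R_l(a)=0\}$ are locally constant with sum one. If $e_l\ne0$, then $e_l\mathcal K_0(u)[a]$ is a finite field extension of $\mathcal K_0(u)$, closed under all $\partial_i$. If the leading coefficient of the equation for $\phi$ vanishes at $a$ in this field, then $e_la$ and $e_l\phi(a)$ are locally constant. Otherwise the functions $e_l\phi^{(j)}(a)$, with $j$ below the order of the equation, span over this field a space closed under all $\partial_i$. In either case $e_l\phi(a)$ is D-finite.

So $F$ is D-finite. Enlarging $p$, we find a column vector $\mathbf F$ of analytic functions on $\Omega=\{p\ne0\}$, with first entry $F$, and matrices $M_i$ over $\mathcal K_0[u]$ such that

$$p\,\partial_i\mathbf F=M_i\mathbf F\quad\text{on }\Omega,\qquad i=0,\dots,m.$$

*Step 2: an operator whose coefficients do not involve $u$.* Put $F_\lambda=|p|^\lambda F$. For a row vector $v$ over $\mathcal K_0[\lambda,u]$,

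$$\partial_i\big(|p|^\lambda p^{-j}v\mathbf F\big)=|p|^\lambda p^{-j-1}\big((\lambda-j)(\partial_ip)v+p\,\partial_iv+vM_i\big)\mathbf F.$$

Thus for $|\alpha|\le\ell$ we have $\partial^\alpha F_\lambda=|p|^\lambda p^{-\ell}v_\alpha\mathbf F$, where $v_\alpha$ has degree $O(\ell)$ in $u$. These vectors lie in a space of dimension $O(\ell^m)$ over $\mathcal K_0(\lambda)$, and there are $\binom{\ell+m+1}{m+1}$ of them. For large $\ell$ they are linearly dependent. This gives a nonzero operator of order at most $\ell$,

$$P=\sum_\gamma L_\gamma\,\partial_u^\gamma,\qquad L_\gamma\in\mathcal K_0[\lambda][\partial_0],$$

with $PF_\lambda=0$ on $\Omega$ for all $\lambda$. Choose $\beta$ with $L_\beta\ne0$ and $|\beta|$ minimal. Write $L_\beta=\lambda^r\tilde L$ with $L:=\tilde L|_{\lambda=0}\ne0$, and add the zeros of the leading coefficient of $L$ to $Z$.

*Step 3: integration.* Let $\psi$ be a smooth function with compact support in $\Theta\setminus Z$. Let $\chi$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. With $P^*$ the formal adjoint, integration by parts in $\Omega$ gives

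$$\iint F_\lambda\,P^*\big(\psi(\theta)u^\beta\chi(p/\epsilon)\big)\,du\,d\theta=0.$$

There are no terms at infinity, because $F$ vanishes outside the cube. Removing the factor $\chi(p/\epsilon)$ changes $P^*(\cdots)$ by $O(\epsilon^{-\ell})$, and only where $|p|\le2\epsilon$. There $|F_\lambda|\le(2\epsilon)^\lambda|F|$. For $\lambda>\ell$, letting $\epsilon\to0$ therefore gives $\iint F_\lambda P^*(\psi u^\beta)=0$.

Since $\partial_u^\gamma u^\beta=0$ whenever $\gamma\ne\beta$ and $|\gamma|\ge|\beta|$, this says that

$$\iint|p|^\lambda F\,\tilde L^*\psi\,du\,d\theta=0.$$

The polynomial $p$ is bounded on the support of the integrand, so the left-hand side is holomorphic for $\operatorname{Re}\lambda>0$. It therefore vanishes for all $\lambda>0$. As $\{p=0\}$ is a null set, dominated convergence for $\lambda\to0$ gives $\int V\,L^*\psi\,d\theta=0$. A distributional solution of a nonsingular linear differential equation with analytic coefficients agrees almost everywhere with an analytic solution. □

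*Proof of Proposition 1.* There are finitely many paths that stop within $n$ steps. Along each, the stored numbers are semialgebraic functions of finitely many set-up values and of the vector $u$ of all variates drawn. The path contributes the integral over $u$ of the product of its densities, its branching probabilities and its output. This product is admissible, and its absolute integral is at most $E_\theta|Y|$. Apply Lemma 1 to each path and take a common left multiple of the resulting operators. □

*Proof of Theorem 1.* By Lemma 1 and analyticity, $c$ is holonomic over $\mathcal K$. On the sphere, apply the lemma to $h_\theta(y/\|y\|)$ on the unit ball.

Consider an unbiased estimator of $\tau\in\{1/c,\log c,c'/c\}$ that is direct on a set that is not null. Then for some $n$ we have $E_\theta[Y\mathbf 1\{N\le n\}]=\tau(\theta)$ on a set that is not null. By Proposition 1, $\tau$ agrees on an uncountable subset of an interval with an analytic solution of $Ly=0$. By the identity theorem, $\tau$ is holonomic over $\mathcal K$.

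If $\log c$ is holonomic, so is its derivative $c'/c$. Suppose $c'/c$ is holonomic. Take a Picard-Vessiot field containing $c$ and $c'/c$, and let $R$ be the ring in (G1). Since $c'=(c'/c)c$, the ideal $cR$ is closed under $\partial$. Hence $cR=R$, so $1/c\in R$. In all three cases, then, $1/c$ is holonomic. By (HS), $c'/c$ is algebraic over $\mathcal K$, contrary to the assumption.

Finally, let an algebraic generator return $X$. Let $g$ be the uniform density on the sphere, or on a ball contained in $\mathcal X$. Then $Y=g(X)/h_\theta(X)$ is a nonnegative admissible function of $\theta$ and the stored numbers, and $E_\theta Y=1/c(\theta)$. The first part of the proof applies. □

*Proof of Proposition 2.* Each trial is accepted with probability $\int(f-\delta q_0)/\mathcal R=p$. The output from line 4 therefore has subprobability density

$$\frac{1-\delta}{1-(1-p)^n}\sum_{i=0}^{n-1}(1-p)^i\,\frac{f-\delta q_0}{\mathcal R}=f-\delta q_0.$$

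Line 5 is reached with the remaining probability $\delta$ and contributes $\delta q_0$. □

*Proof of Theorem 2.* Take the set-up $(\theta,c)$. On a compact subinterval, $f_\theta$ lies between two positive constants. So (3) holds with $q=q_0=1$, and Algorithm 1 is a basic generator with bounded running time. To cover all of $\Theta$, first locate $\theta$ by comparisons in an increasing sequence of compact intervals that exhausts $\Theta$. This proves that (1) implies (2), and (2) clearly implies (3). Returning $1/c$ shows that (1) implies (4).

If (3) or (4) holds, Theorem 1 shows that $c'/c$ is algebraic over the field generated by finitely many set-up functions and their derivatives. That field lies in a Liouvillian tower, since such towers are closed under differentiation. Hence $c=\exp\int c'/c$ is Liouvillian. □

*Proof of Theorem 3.* Since $c(\kappa)=\int e^{\kappa t}w(t)\,dt$, integration by parts shows that (1) implies (2). The construction in the preceding proof shows that (2) implies (3), and (3) implies (4).

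Assume (4). Even if the coordinates of the output $X$ are only admissible functions of the stored numbers, $T(X)$ is admissible. It is a bounded unbiased estimator of $c'/c$. By Theorem 1, $c'/c$ is elementary. We deduce (1) in five steps.

*Step 1: a differential equation for $c$.* The volume form $\omega$ of $\upsilon_d$ is the restriction of a regular algebraic form on the complex quadric $\sum z_i^2=1$. Except at finitely many $t$,

$$w(t)=\int_{\{T=t\}}\frac{\omega}{dT},$$

and the real level sets form continuous families of cycles in the complex ones. The regularity theorem for such integrals (Nilsson, 1965; Deligne, 1970, Chapter II, §7) states that they satisfy a common linear differential equation with polynomial coefficients, all of whose singular points, including $\infty$, are regular. Applied to $w$ as a distribution on $\mathbb R$, this operator gives a distribution with finite support. Multiplying by a polynomial, we obtain $Qw=0$ for an operator

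$$Q=\sum q_{ij}\,t^i\partial_t^j$$

with only regular singular points.

Let $Q$ have order $n$, and let its leading coefficient have degree $D$ and a zero of order $i_0\ge0$ at the origin. Fuchs' criterion at $0$ and $\infty$ says that

$$i_0-n\le i-j\le D-n\qquad\text{whenever }q_{ij}\ne0.\tag{5}$$

Taking Laplace transforms gives $\hat Qc=0$, where

$$\hat Qy=\sum q_{ij}\,\partial_\kappa^i\big((-\kappa)^jy\big).$$

By (5), the leading term of $\hat Q$ is a nonzero multiple of $\kappa^n\partial_\kappa^D$, and $0$ is at worst a regular singular point. In particular, all solutions are holomorphic on the universal cover of $\mathbb C\setminus\{0\}$.

*Step 2: its solutions with algebraic logarithmic derivative.* Let $\zeta=\kappa^{1/\ell}$, and suppose $\hat Qy=0$ with $y\neq0$ and $y'/y\in\mathbb C(\zeta)$. We claim that

$$y=r(\zeta)\,\kappa^ae^{b\kappa},\qquad r\in\mathbb C(\zeta),\quad a,b\in\mathbb C.\tag{6}$$

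The function $y$ is holomorphic for $\zeta\ne0$ and has moderate growth at $0$. So the finite poles of $d\log y/d\zeta$ are simple, with integer residues away from $0$. Hence $y=r(\zeta)\kappa^ae^{b\kappa+\Pi(\zeta)}$, where the polynomial $\Pi$ has no terms of degree $0$ or $\ell$. Translating $t$ in $Q$ preserves regularity, so for this step we may assume $b=0$.

If $\Pi\ne0$, its leading term is $\beta\kappa^\alpha$ with $\alpha>0$ and $\alpha\ne1$. As $\kappa\to\infty$,

$$\partial_\kappa^i(\kappa^jy)/y\sim(\alpha\beta)^i\kappa^{j+i(\alpha-1)}.$$

For $\alpha>1$, the exponent is largest only at $(i,j)=(D,n)$. For $\alpha<1$ it equals $\alpha j+(1-\alpha)(j-i)$, which by (5) is largest only at $(i_0,n)$. Either way a single term dominates $\hat Qy$, a contradiction. This proves (6).

*Step 3: $c$ is elementary.* Let $k=\mathbb C(\kappa)$, and let $M$ be the operator of least order over $k$ that annihilates $c$. It is a right factor of $\hat Q$. Its Picard-Vessiot field $\mathcal L$ therefore consists of meromorphic functions on the universal cover. Let $G$ be the Galois group and $k_1$ the fixed field of $G^\circ$. The extension $k_1/k$ is finite and unramified outside $\{0,\infty\}$, so $k_1=\mathbb C(\zeta)$ for some $\ell$.

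Since $c'/c$ is elementary, $c$ is Liouvillian. By (G4), the last term $S$ of the derived series of $G^\circ$ fixes $c$. Being normal in $G$, it fixes all conjugates of $c$. These span the solutions of $M$, by minimality. Hence $S$ is trivial and $G^\circ$ is solvable.

Let $U$ be the unipotent radical of $G^\circ$, so that $G^\circ/U$ is a torus. By (G3), the fixed field $\mathcal L^U$ is generated over $k_1$ by exponentials of integrals of rational functions of $\zeta$. These are elementary. Choose an elementary tower with top field $E$ containing $\mathcal L^U$ and $c'/c$. The Galois group of $\mathcal LE/E$ is a subgroup of $U$, and it multiplies $c$ by constants. A unipotent group has no eigenvalue other than one, so $c\in E$.

*Step 4: the form of $c$.* We use the differential forms of Ax (1971); compare Singer (1976) on elementary solutions of linear equations. Each transcendental step of the tower provides $u_i,v_i$ with $u_i'/u_i=v_i'$, one of which is the new generator. For a derivation $\delta$ of $E$, put

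$$\eta_i(\delta)=\delta u_i/u_i-\delta v_i.$$

A $k$-derivation extends uniquely through an algebraic step, and may take any value at a transcendental generator. Hence the values $\eta_i(\delta)$ determine a $k$-derivation $\delta$ and can be prescribed freely. Let $\delta_1,\delta_2,\dots$ be the basis of the $k$-derivations dual to the $\eta_i$. For any two derivations,

$$\eta_i([\delta,\tilde\delta])=\delta\big(\eta_i(\tilde\delta)\big)-\tilde\delta\big(\eta_i(\delta)\big).$$

Now $\eta_i(\delta_j)\in\{0,1\}$ and $\eta_i(\partial)=0$. So the $k$-derivations $[\delta_j,\delta_l]$ and $[\delta_j,\partial]$ vanish. Moreover, an element killed by all $\delta_j$ is algebraic over $k$.

Let $W\ni c$ be the space of solutions of $M$ that lie in $E$. Each $\delta_j$ maps $W$ into itself. Consider the monic operator whose solution space is $W$. Its coefficients lie in $E\cap\mathcal L$. Applying $\delta_j$ to them gives an operator of lower order that kills $W$, and this operator must be zero. So the coefficients lie in $k_1$.

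Consequently, the field $\mathcal L_1\subset E\cap\mathcal L$ generated over $k_1$ by $W$ and its derivatives is a Picard-Vessiot field over $k_1$. By (G2), its group $G_1$ is connected, and the restrictions of the $\delta_j$ lie in its Lie algebra. Over $E$ these restrictions span all $k_1$-derivations $\mathcal L_1\to E$, a space whose dimension is the transcendence degree of $\mathcal L_1/k_1$. They therefore span the Lie algebra. Hence $G_1$ is commutative, and so is the product of a torus and a group $\mathbb C^r$.

Decompose $W$ into weight spaces for the torus. Each contains an eigenvector $y$ of $G_1$. Then $y'/y\in k_1$, so $y$ has the form (6). For $\tilde y$ in the same weight space, $\tilde y/y$ is holonomic and fixed by the torus. By (G3), it is a polynomial over $k_1$ in elements $z\in\mathcal L_1$ with $z'\in k_1$. These are meromorphic on the universal cover, so they belong to $k_1+\mathbb C\log\kappa$. We conclude that

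$$c(\kappa)=\sum_be^{b\kappa}g_b(\kappa),$$

where the sum is finite and each $g_b$ is a finite combination over $\mathbb C(\kappa)$ of functions $\kappa^a\log^j\kappa$.

*Step 5: the form of $w$.* The functions $e^{b\kappa}\kappa^a\log^j\kappa$ with $0\le\operatorname{Re}a<1$ are linearly independent over $\mathbb C(\kappa)$. Since $c$ is entire, each $g_b$ is single-valued, and hence rational. By the same independence, each $e^{b\kappa}g_b$ is annihilated by $\hat Q$, so $g_b$ has no finite pole other than $0$. Thus for some $m$ the function $\kappa^mc$ is a sum of exponentials with polynomial coefficients. It is annihilated by $R(\partial_\kappa)$ for a nonzero polynomial $R$. Inverting the Laplace transform gives $R(t)w^{(m)}=0$ as a distribution. Hence $w$ is a polynomial on each interval between the real zeros of $R$. □

*Proof of Corollary 1.* (a) Here $w(t)\propto(1-t^2)^{(d-3)/2}$ on $(-1,1)$.

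(b) The variable $(\mu^\top X)^2$ has the beta distribution with parameters $1/2$ and $(d-1)/2$, whose density is unbounded.

(c) On the circle, $T$ is within $\epsilon$ of its maximum on an arc of length at least a constant times $\sqrt\epsilon$. So $w$ is unbounded.

(d) If all multiplicities are even, $T(X)$ is a linear function of a uniform point in a simplex. Its density is a B-spline (Curry and Schoenberg, 1966). Now let the eigenvalues $b_1,\dots,b_d$ be distinct. Since the angular central Gaussian density integrates to one, for large $z$ we have

$$\int(z-t)^{-d/2}w(t)\,dt=\prod_{i=1}^d(z-b_i)^{-1/2}.$$

If $w$ were piecewise polynomial with knots $t_j$, the left-hand side would be a combination over $\mathbb C(z)$ of $1$, $\log(z-t_j)$ and $\sqrt{z-t_j}$. The logarithms cannot occur, because the right-hand side is algebraic. But square roots of distinct monic squarefree polynomials are linearly independent over $\mathbb C(z)$, and $\prod(z-b_i)$ has degree at least two. This is a contradiction. □

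*Proof of Proposition 3.* By Ulrich (1984), it suffices to sample $\mu^\top X$. The vector $X$ is then obtained from $d$ normal variates and $O(d)$ operations, as in Algorithm 2 of Sablica, Hornik and Leydold (2023). With $\nu=(d-3)/2$, the required density is

$$f(t)=e^{\kappa t}(1-t^2)^\nu/J_\nu,\qquad|t|\le1.$$

Here $J_0=2\sinh(\kappa)/\kappa$ and $J_1=4(\kappa\cosh\kappa-\sinh\kappa)/\kappa^3$. Integrating by parts twice gives

$$\kappa^2J_j=4j(j-1)J_{j-2}-2j(2j-1)J_{j-1},\qquad j\ge2,$$

so $J_\nu$ is computed in $O(d)$ operations.

The density is log-concave with mode $t_0=\kappa/(\nu+\sqrt{\nu^2+\kappa^2})$. Put $H=f(t_0)$. Every log-concave density satisfies $f(t)\le H\min(1,e^{1-H|t-t_0|})$ (Devroye, 1984). This hat has mass $\mathcal R=4$ and is a mixture of uniform and exponential densities.

Consider a side of $t_0$ that carries mass at least $1/2$. If $f<H/2$ at distance $1/(4H)$ on that side, log-concavity would bound its mass by

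$$\frac14+\int_{1/4}^\infty2^{-4y}\,dy=\frac14+\frac1{8\log2}<\frac12.$$

So $f\ge H/2$ on an interval of length $1/(4H)$ adjacent to $t_0$, and two evaluations of $f$ find such an interval. With $q_0$ uniform on it, (3) holds with $\delta=1/8$. Then $p=7/32$ and $(25/32)^9<1/8$. Algorithm 1 applies with $n=9$. □

*Proof of Theorem 4.* Up to a constant factor,

$$c(\rho)=\int_{-1}^1(1+\rho^2-2\rho t)^{-\xi/2}(1-t^2)^{(d-3)/2}\,dt.$$

For odd $d$, the integrand is a polynomial times a power of a linear function, so $c$ is elementary. If $d$ and $\xi$ are even, substitute $t=(z+1/z)/2$ with $|z|=1$. This gives a contour integral of a rational function, whose poles inside the circle lie in $\{0,\rho\}$. Hence $c$ is rational. Part (1) now follows from Theorem 2.

Let $d$ be even and $\xi\notin2\mathbb Z$. The substitution $t=2u-1$ and Euler's integral give

$$c(\rho)\propto(1+\rho)^{-\xi}\,{}_2F_1(a,b;\gamma;z),\qquad z=\frac{4\rho}{(1+\rho)^2},$$

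with $a=\xi/2$, $b=(d-1)/2$ and $\gamma=d-1$. None of $a$, $b$, $\gamma-a$ and $\gamma-b$ is an integer. The monodromy group of the hypergeometric equation is therefore irreducible (Beukers and Heckman, 1989).

The exponents $0$ and $1-\gamma$ at $z=0$ are integers, so the monodromy around $0$ is unipotent. It is not the identity, since otherwise the group would be generated by the monodromy around $1$ and would be reducible. The Galois group thus contains a one-parameter unipotent subgroup. By irreducibility it also contains a conjugate subgroup with a different fixed line. These two generate $\mathrm{SL}_2(\mathbb C)$, which fixes no nonzero vector. By (G4), no nonzero solution is Liouvillian. Since $\rho$ and $z$ are algebraic functions of each other, $c$ is not Liouvillian. Part (2) follows from Theorem 2. □

*Proof of Proposition 4.* As in the proof of Theorem 2, it suffices for (a) and (b) to show that $c$ is not Liouvillian. The Galois group of Bessel's equation of order $\nu$ is $\mathrm{SL}_2(\mathbb C)$ unless $\nu\in\mathbb Z+\frac12$ (Kolchin, 1968). By (G4), the functions $I_\nu$ and $K_\nu$ are then not Liouvillian. This settles the vMF case, where $c\propto\kappa^{1-d/2}I_{d/2-1}(\kappa)$, and case (b), where $c=2K_\alpha(\theta)$.

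For the Watson distribution, put $c_d(\kappa)=\int_{-1}^1e^{\kappa t^2}(1-t^2)^{(d-3)/2}\,dt$, with $\kappa$ of either sign. Then $c_{d+2}=c_d-c_d'$. This first-order equation is solved by a quadrature, so $c_{d+2}$ is Liouvillian if and only if $c_d$ is. Now $c_2=\pi e^{\kappa/2}I_0(\kappa/2)$ is not Liouvillian, whereas $c_3=2\kappa^{-1/2}\int_0^{\sqrt\kappa}e^{u^2}du$ is.

For the normal tail, $c=e^{\theta^2/2}\int_\theta^\infty e^{-u^2/2}du$ and $c'/c=\theta-1/c$. Since the error function is not elementary, neither is $c'/c$, and Theorem 1 applies. □

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* **93** 252–268.

Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications* **6** 273–285.

Best, D. J. and Fisher, N. I. (1979). Efficient simulation of the von Mises distribution. *Applied Statistics* **28** 152–157.

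Beukers, F. and Heckman, G. (1989). Monodromy for the hypergeometric function ${}_nF_{n-1}$. *Inventiones Mathematicae* **95** 325–354.

Curry, H. B. and Schoenberg, I. J. (1966). On Pólya frequency functions IV: The fundamental spline functions and their limits. *Journal d'Analyse Mathématique* **17** 71–107.

Deligne, P. (1970). *Équations Différentielles à Points Singuliers Réguliers*. Lecture Notes in Mathematics **163**. Springer.

Devroye, L. (1984). A simple algorithm for generating random variates with a log-concave density. *Computing* **33** 247–257.

Devroye, L. (1996). Random variate generation in one line of code. In *Proceedings of the 1996 Winter Simulation Conference* 265–272.

Devroye, L. (2026). The acceptance-complement method revisited. arXiv:2607.21275.

Harris, W. A. and Sibuya, Y. (1985). The reciprocals of solutions of linear ordinary differential equations. *Advances in Mathematics* **58** 119–132.

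Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* **43** 769–784.

Kato, S. and McCullagh, P. (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* **26** 3224–3248.

Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics* **27** 291–301.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics* **90** 1151–1164.

Kronmal, R. A. and Peterson, A. V. (1981). A variant of the acceptance-rejection method for computer generation of random variables. *Journal of the American Statistical Association* **76** 446–451.

Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. *Journal of Algebra* **113** 373–378.

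Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science* **30** 443–467.

Mazzanti, S. (2002). Plain bases for classes of primitive recursive functions. *Mathematical Logic Quarterly* **48** 93–104.

Mossel, E. and Peres, Y. (2005). New coins from old: Computing with unknown bias. *Combinatorica* **25** 707–724.

Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N. and Takemura, A. (2011). Holonomic gradient descent and its application to the Fisher–Bingham integral. *Advances in Applied Mathematics* **47** 639–658.

Nilsson, N. (1965). Some growth and ramification properties of certain integrals on algebraic manifolds. *Arkiv för Matematik* **5** 463–476.

Oaku, T. (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *Journal of Symbolic Computation* **50** 1–27.

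Sablica, L. and Hornik, K. (2026). Direct simulation of Poisson and Newton kernel distributions. arXiv:2610.32506.

Sablica, L., Hornik, K. and Leydold, J. (2023). Efficient sampling from the PKBD distribution. *Electronic Journal of Statistics* **17** 2180–2209.

Singer, M. F. (1976). Solutions of linear differential equations in function fields. *Proceedings of the American Mathematical Society* **54** 69–72.

Singer, M. F. (1986). Algebraic relations among solutions of linear differential equations. *Transactions of the American Mathematical Society* **295** 753–763.

Ulrich, G. (1984). Computer generation of distributions on the m-sphere. *Applied Statistics* **33** 158–163.

van der Put, M. and Singer, M. F. (2003). *Galois Theory of Linear Differential Equations*. Springer.

Wood, A. T. A. (1994). Simulation of the von Mises Fisher distribution. *Communications in Statistics – Simulation and Computation* **23** 157–164.
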